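# Testing the Equality of Autoregressive Models from Next-Token Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sampled tokens are needed to decide whether two autoregressive models, with sequence length $n$ and vocabulary size $k$, are equal or $\epsilon$ apart in total variation. At each step the tester chooses a prefix and receives one next token. Without any assumption on the models, we give a tester whose number of queries is of order

$$\frac{n\sqrt k\,\log(2n)}{\epsilon^2}+\min\Big\{\frac{k^{2/3}n^{4/3}}{\epsilon^{4/3}},\ \frac{nk^{3/4}}{\epsilon}\log^{3/4}\Big(2+\frac{n}{\epsilon k^{1/4}}\Big)\Big\}.$$

We prove that this is optimal up to a numerical constant whenever $n\le \exp(k^{1/4})$. When one model is known, the first term alone is the optimal rate for all $n$ and $k$. Finally, we apply the tester to coordinate-conditional samples. There a spectral gap for one of the two distributions is enough, and only $O(1/\epsilon)$ full samples are needed.

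## 1 Introduction

Suppose that two generative models produce sequences of $n$ tokens from a vocabulary of size $k$, and that we must decide whether they are the same. This question comes up when auditing whether a provider serves the language model it advertises [10], or when validating a sampler for a graphical model [3]. From complete sequences alone, the worst-case cost is exponential in $n$. An autoregressive model, however, can be restarted from any prefix, so the tester can decide where to look and for how long.

We study this adaptive setting and measure cost by the number of sampled tokens. For a binary vocabulary, $\tilde O(n/\epsilon^2)$ queries suffice [1]. For a single token, the optimal rate is $\sqrt k/\epsilon^2+k^{2/3}/\epsilon^{4/3}$ [6]. In applications both $n$ and $k$ are large, and to our knowledge the optimal rate was open in this case.

Two difficulties interact. The discrepancy may be concentrated on a few prefixes or spread thinly over all of them. At a given prefix, it may sit on rare tokens, where it is masked by fluctuations in the counts of more frequent ones. The resulting rate is not the product of the two known rates.

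Our contributions are as follows. In Section 4, we build a test for one prefix whose sample size adapts to the amount of masking. In Section 5, we use it to compare whole models, and then to test distributions from coordinate-conditional samples. In Section 6, we give lower bounds for all adaptive testers. They match the upper bounds, logarithms included, except for a range of exponentially long sequences. All proofs are deferred to the appendix.

## 2 Problem formulation and notation

A *context* $u$ consists of a prompt and a prefix of fewer than $n$ tokens from $[k]$, where $k\ge2$. A model $P$ assigns a next-token distribution $p_u$ to each context, and a model $Q$ assigns $q_u$. The prompt has the same law for both models, and the tester can draw from this law. The prompt may be empty. We also write $P$ and $Q$ for the joint laws of the prompt and the $n$ generated tokens.

A *query* names a model and a context $u$, and returns an independent token from $p_u$ or $q_u$. Given $\epsilon\in(0,1/2]$, a tester is *$\epsilon$-accurate* if, with probability at least $2/3$, it outputs `same` when $P=Q$ and `differ` when $\mathrm{TV}(P,Q)\ge\epsilon$. We consider two problems.

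- Identity testing **(I)**: the distributions $p_u$ are known.
- Equivalence testing **(E)**: both models are unknown.

The cost of a tester is its maximal number $N$ of queries. A majority vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$. Our bounds involve the quantities

$$H_1:=\frac{n\sqrt k\log(2n)}{\epsilon^2},\qquad H_2:=\frac{nk^{3/4}}{\epsilon}\Lambda,$$

where

$$\Lambda:=\min\{\rho^{1/3},\log^{3/4}(2+\rho)\},\qquad \rho:=\frac{n}{\epsilon k^{1/4}}.$$

**Notation:** We write $\wedge$ and $\vee$ for minimum and maximum. The letters $c,C$ denote positive numerical constants that may change from line to line. The squared Hellinger distance is $h^2(p,q)=1-\sum_a\sqrt{p_aq_a}$.

## 3 Related work

**Testing with conditional samples:** Conditional sampling is a standard model in distribution testing; see [5], and [16] for a recent development. Bhattacharyya and Chakraborty [2] introduced subcube conditioning for joint distributions. The closest work is that of Adar, Fischer and Levi [1], who test equivalence on $\{0,1\}^n$ with $\tilde O(n/\epsilon^2)$ prefix queries. Their extension to larger alphabets conditions a coordinate on subsets of the alphabet, which next-token sampling does not allow.

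**Coordinate-conditional samples:** Blanca, Chen, Štefankovič and Vigoda [3] test identity with nearly linearly many coordinate queries and full samples. They assume that the known distribution satisfies approximate tensorization of entropy, and their bound depends on its smallest nonzero conditional probability. Gay et al. [11] sharpened this tester and extended it to mixtures. These guarantees hold in Kullback–Leibler divergence and imply guarantees in total variation. We treat total variation only, and need neither condition. Relaxation times play a similar role in quantum state certification [13].

**Testing a single token:** For $n=1$, the rates in total variation are due to Paninski [17] and Chan et al. [6]. We use the hard instance of the former and the statistic of the latter. The exponent $3/4$ appears for Hellinger distance [8, 9] and for passive testing of product distributions [4]. Diakonikolas and Kane [9] also give a tester that adapts to the instance. Masking rare symbols by frequent ones and matching moments are classical lower-bound devices [19].

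**Link to adaptive search:** Trading the number of inspected locations against the effort spent on each, along a dyadic grid, is Levin's investment strategy [12], also used in [1, 3]. Jamieson, Haas and Recht [14] use such a grid to find a biased coin. Saad, Verzelen and Carpentier [18] combine it with elimination of uninformative tasks to compare two experts at a cost governed by their average squared gap. Our outer loop has this structure, with elimination by a random walk as in [7].

## 4 Comparing two models at one context

We first compare two distributions $p,q$ on $[k]$. With $\delta_a:=|p_a-q_a|$, define

$$D(p,q):=\sum_{a\in[k]}\min\Big\{\frac{\delta_a^2}{\epsilon p_a},\ \delta_a\Big\}\ \le 2,$$

where a term with $p_a=0$ equals $\delta_a$. Relative errors below $\epsilon$ count quadratically because they partly cancel along a sequence. Larger errors count linearly.

A *sample of size $m$* consists of independent counts $X_a\sim\mathrm{Poi}(mp_a)$ and $Y_a\sim\mathrm{Poi}(mq_a)$. It is obtained from $\mathrm{Poi}(m)$ queries to each distribution. With $W_a:=X_a+Y_a$ and $0/0=0$, let

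$$Z_a:=\frac{(X_a-Y_a)^2-W_a}{W_a},\quad Z:=\sum_aZ_a,\quad Z':=\sum_{a:W_a=2}Z_a,\quad F:=|\{a:W_a=2\}|.$$

The statistic $Z$ detects discrepancies on frequent tokens, and $Z'$ detects them on rare tokens. The count $F$ measures the noise in $Z'$.

> **Algorithm 1** `Local-test`$(\beta)$, for $\beta\in(0,2]$
>
> 1. Let $m$ be the smallest power of two that is at least $10^4\sqrt k/(\beta(\epsilon\vee\beta))$. Write $\theta_m:=m^2\beta^2/k$.
> 2. Draw a sample of size $m$. If $F\wedge m>10^{-5}\theta_m^2$, double $m$ and repeat this step.
> 3. Draw a fresh sample of size $m$. Output `differ` if $Z\ge10\sqrt k$ or $Z'\ge\theta_m/44$, and `same` otherwise.

We use this test at the levels $\beta_j:=2^j\epsilon/(24n)$. Throughout, $j$ ranges over the nonnegative integers with $\beta_j\le2$.

**Theorem 4.1.** *Let $N(\beta)$ be the expected number of queries of Algorithm 1. For all $p,q$:*

- *(i) With probability at least $3/4$, the output is `same` if $p=q$, and `differ` if $D(p,q)\ge\beta$.*
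- *(ii) $\sum_j2^jN(\beta_j)\le C(H_1+H_2)$.*

*If $p$ is known, there is a test satisfying (i) for which the sum in (ii) is at most $CH_1$.*

The bound in (ii) is stronger than the sum of the worst-case costs of the levels. A token is likely to appear exactly twice at only a constant number of dyadic sample sizes. One pair $(p,q)$ therefore cannot be maximally noisy at every level. This explains the exponent $3/4$ on the logarithm.

## 5 Comparing whole models (general $n$)

### 5.1 Next-token queries

Algorithm 2 inspects many contexts for a large discrepancy and few contexts for a small one. If the models are equal, every context is quickly discarded. Otherwise some context is likely to be kept forever, and the budget runs out.

> **Algorithm 2** `Model-test`
>
> 1. Draw $\lceil200/\epsilon\rceil$ prompts and complete each with $P$. Put the $n$ contexts of each sequence in a pool, with multiplicity.
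> 2. For each $j$, repeat the following $6\cdot2^j$ times.
>    - Draw a context $u$ uniformly from the pool and set a counter to $1$.
>    - While the counter is positive, run `Local-test`$(\beta_j)$ on $(p_u,q_u)$. Add $1$ to the counter on `differ` and subtract $1$ on `same`.
> 3. Output `same`.
>
> If the budget $N$ is about to be exceeded at any point, stop and output `differ`.

For **(I)**, the local test is replaced by its variant for known $p$.

**Theorem 5.1.** *There is a numerical constant $C$ such that Algorithm 2 is $\epsilon$-accurate for **(E)** with budget $N=C(H_1+H_2)$, and for **(I)** with budget $N=CH_1$.*

### 5.2 Coordinate queries

Now let $P,Q$ be distributions on $[k]^n$. A *coordinate query* names one of them, an index $i$ and values $y_{-i}$ for the other coordinates. It returns a draw of coordinate $i$ given $y_{-i}$, or the symbol $\bot$ if $y_{-i}$ has probability zero. We say that $P$ has relaxation time at most $\tau\ge1$ if

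$$\mathrm{Var}_P(f)\le\frac\tau n\sum_{i=1}^n\mathbb E_P\big[\mathrm{Var}_P(f\mid Y_{-i})\big]\qquad\text{for all }f.$$

Product distributions satisfy this with $\tau=n$. Approximate tensorization of entropy with constant $C_0$ implies it with $\tau=C_0n$.

**Theorem 5.2.** *Suppose that $P$ has relaxation time at most a known $\tau$, and let $Q$ be arbitrary. There is an $\epsilon$-accurate tester that uses $O(1/\epsilon)$ full samples from $Q$ and $C(H_1+H_2)$ coordinate queries, where $H_1,H_2$ are evaluated with $\lceil\tau\rceil$ in place of $n$. If $P$ is known, $CH_1$ coordinate queries suffice.*

### 5.3 Discussion

For $n=1$, Theorem 5.1 recovers the rate of [6]. For long sequences, a direct combination of known tools would test each context at squared Hellinger distance about $\epsilon^2/n$. This costs about $nk^{3/4}/\epsilon^2$ queries. Working with $D$ saves a factor of $\min\{1/\epsilon,k^{1/4}\}$, up to logarithms.

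For **(I)**, known tools give the polynomial order of $H_1$, and the new information is the exact logarithm.

Compared with the guarantees of [3, 11], Theorem 5.2 allows both distributions to be unknown. Its number of full samples does not grow with the dimension.

## 6 Lower bounds

In this section $\epsilon$ is smaller than a numerical constant. The bounds hold even when the prompt is empty and both models are known to be product distributions.

### 6.1 Identity testing

**Theorem 6.1.** *For all $n\ge1$ and $k\ge2$, every $\epsilon$-accurate tester for **(I)** has $N\ge cH_1$.*

The factor $\log(2n)$ is the price of not knowing how many positions differ.

### 6.2 Equivalence testing

**Theorem 6.2.** *For all $n\ge1$ and $k\ge2$, every $\epsilon$-accurate tester for **(E)** has*

$$N\ge c\Big(H_1+\frac{nk^{3/4}}{\epsilon}\big(\Lambda\wedge k^{3/16}\big)\Big).$$

*In particular, the optimal cost is of order $H_1+H_2$ whenever $\log n\le k^{1/4}$ or $\log n\ge k\epsilon^4$.*

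The proof uses one null distribution that masks rare-token discrepancies at all levels simultaneously.

Both theorems transfer to the setting of Section 5.2 with $\tau=n$, if a full sample is charged for its $n$ symbols. To see this, take a product instance at accuracy $2\epsilon$ and mix each marginal with the uniform law, with weight $\epsilon/(2n)$. The distance changes by at most $\epsilon$, and $\bot$ is never returned. Each observed symbol can then be simulated with one next-token query.

## 7 Conclusion

We have determined the cost of identity testing from next-token samples for every length and vocabulary size. We have done the same for equivalence testing outside the range $k^{1/4}<\log n<k\epsilon^4$. In that range our bounds differ by at most a factor $C\log^{3/4}n$, and we do not know the exact rate. It also remains to find the optimal rate when an entire continuation counts as one query. Our upper bounds apply there, but our lower bounds do not.

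## A Proof of Theorem 4.1

**Additional notation:** Tokens with $p_a=q_a=0$ are ignored. Let $\lambda_a:=m(p_a+q_a)$ and $r_a:=(p_a-q_a)/(p_a+q_a)$. Let $\Phi(m):=\mathbb EF=\sum_a\lambda_a^2e^{-\lambda_a}/2$. Sums over $m$ run over powers of two. We have

$$\Phi(m)\le m,\qquad\sum_m\Phi(m)\le Ck,\tag{1}$$

because the sum of $\lambda^2e^{-\lambda}$ along any dyadic progression is bounded.

For $A\subset[k]$, let $D_A$ be the part of $D(p,q)$ indexed by $A$. Then

$$\sum_{a\in A}\delta_a\ge D_A,\qquad\sum_{a\in A}\frac{\delta_a^2}{p_a+q_a}\ge\frac{\epsilon D_A}3\vee\frac{D_A^2}2.\tag{2}$$

The second inequality follows from $p_a+q_a\le3(p_a\vee\delta_a)$ and from Cauchy–Schwarz.

**Part 1: moments.** Given $W_a=w\ge1$, we can write $Z_a=w^{-1}\sum_{i\ne l}\xi_i\xi_l$, where $\xi_1,\dots,\xi_w$ are independent signs with mean $r_a$. Expanding around $r_a$ gives

$$\mathbb E[Z_a\mid W_a]=(W_a-1)_+r_a^2,\qquad\mathrm{Var}(Z_a\mid W_a)\le2+4(W_a-1)_+r_a^2.$$

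For $W\sim\mathrm{Poi}(\lambda)$, we have $\mathbb E(W-1)_+=\lambda-1+e^{-\lambda}\ge(\lambda\wedge\lambda^2)/e$. Also $\mathrm{Var}((W-1)_+)\le\lambda\wedge\lambda^2$, because $w\mapsto(w-1)_+$ is 1-Lipschitz and its square is at most $w(w-1)$. Hence

$$\mathbb EZ\ge\frac me\sum_{a:\lambda_a\ge1}\frac{\delta_a^2}{p_a+q_a},\qquad\mathrm{Var}\,Z\le2k+7\,\mathbb EZ.$$

Since $Z_a=\pm1$ when $W_a=2$, we also have

$$\mathbb EZ'\ge\frac{m^2}{2e}\sum_{a:\lambda_a<1}\delta_a^2,\qquad\mathrm{Var}\,Z'\le\Phi(m).$$

Both means vanish when $p=q$.

**Part 2: correctness.** Step 2 terminates because $F\le k$. Call $m$ *safe* if $\Phi(m)\le2\cdot10^{-5}\theta_m^2$.

By (1), stopping at an unsafe $m$ requires $F\le\Phi(m)/2$. Since $\mathrm{Var}\,F\le\Phi(m)$, this has probability at most $4/\Phi(m)\le2\cdot10^5/\theta_m^2$. Initially $\theta_m\ge10^8/4$, and $\theta_m$ grows geometrically. So the final $m$ is safe with probability at least $0.99$.

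Fix a safe $m$ and apply Chebyshev's inequality to the fresh sample.

- If $p=q$, the error probability is at most $0.02+2\cdot10^{-5}\cdot44^2<0.06$.
- If $D_A\ge\beta/2$ for $A=\{a:\lambda_a\ge1\}$, then (2) gives $\mathbb EZ\ge m\beta(\epsilon\vee\beta)/(8e)\ge450\sqrt k$. The error probability is at most $4(2k+7\,\mathbb EZ)/(\mathbb EZ)^2<0.07$.
- If $D_A\ge\beta/2$ for $A=\{a:\lambda_a<1\}$, then (2) and Cauchy–Schwarz give $\mathbb EZ'\ge\theta_m/(8e)\ge\theta_m/22$. The error probability is at most $0.04$.

When $D(p,q)\ge\beta$, one of the last two cases holds. This proves (i).

**Part 3: cost.** Let $m_0(\beta)$ be the initial size, and let $F_m$ be the count in a sample of size $m$. That sample costs $2m$ queries in expectation. Doubling from $m$ requires $m\beta<18\sqrt k(F_m\wedge m)^{1/4}$. Therefore

$$N(\beta)\le4m_0(\beta)+8\sum_mm\,\mathbb P\big(m\beta<18\sqrt k(F_m\wedge m)^{1/4}\big).$$

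Since $2^j=(24n/\epsilon)\beta_j$, the initial sizes contribute at most

$$C\frac{n\sqrt k}{\epsilon}\sum_j\frac1{\epsilon\vee\beta_j}\le CH_1.$$

For the other terms, summing a geometric series gives

$$\sum_jm\beta_j\,\mathbf 1\big\{m\beta_j<18\sqrt k(F_m\wedge m)^{1/4}\big\}\le36\sqrt k\,F_m^{1/4}.$$

The left side vanishes unless $m\beta_0<18\sqrt k(k\wedge m)^{1/4}$. This forces $m\le\bar m:=Ck(\rho\wedge\rho^{4/3})$. By Jensen's inequality, these terms contribute at most

$$C\frac{n\sqrt k}{\epsilon}\sum_{m\le\bar m}\Phi(m)^{1/4}.$$

By (1), the sizes $m\le k\wedge\bar m$ contribute at most $C(k\wedge\bar m)^{1/4}\le Ck^{1/4}\Lambda$ to the last sum.

If there are further sizes, then $\rho\ge c$ and their number is at most $C\log(2+\rho)$. By Hölder's inequality and (1), they contribute at most $Ck^{1/4}\log^{3/4}(2+\rho)\le Ck^{1/4}\Lambda$. This proves (ii).

**Part 4: known $p$.** We have $h^2(p,q)\ge\frac14\sum_a\delta_a^2/(p_a+q_a)$. By (2), $D(p,q)\ge\beta$ implies $h^2(p,q)\ge\beta(\epsilon\vee\beta)/12$. Lemma E.1(a) gives a test with $Cm_0(\beta)$ queries, and Part 3 bounds the weighted sum by $CH_1$. ∎

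## B Proof of Theorem 5.1

**Part 1: from sequences to contexts.** The following lemma is a variant, adapted to $D$, of the predictable bounds on total variation in [15]. Let $u_1,\dots,u_n$ be the contexts of a sequence drawn from $P$. Set $D_t:=D(p_{u_t},q_{u_t})$ and $S:=\sum_tD_t$.

**Lemma B.1.** *If $\mathrm{TV}(P,Q)\ge\epsilon$, then $\mathbb E_P[S\wedge1]\ge\epsilon/6$.*

*Proof.* Let $a_t$ be the $t$-th token, and let $r_t:=q_{u_t}(a_t)/p_{u_t}(a_t)-1$. With $L:=\prod_t(1+r_t)$, we have $\mathrm{TV}(P,Q)=\mathbb E_P(1-L)_+$. Write $r_t'=r_t\mathbf 1\{|r_t|\le\epsilon\}$ and $r_t''=r_t-r_t'$. Then

$$L\ge\prod_t(1+r_t')\prod_t\big(1-(r_t'')_-\big).$$

For $x>0$ and $y\in[0,1]$, we have $(1-xy)_+\le(-\log x)_++1-y$. Also $\log(1+r)\ge r-r^2$ for $|r|\le1/2$. It follows that

$$(1-L)_+\le\Big|\sum_tr_t'\Big|+\sum_t(r_t')^2+\sum_t|r_t''|.\tag{3}$$

For the pair $(p,q)=(p_{u_t},q_{u_t})$, define

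$$V_t:=\sum_{a:\,0<\delta_a\le\epsilon p_a}\frac{\delta_a^2}{p_a},\qquad B_t:=\sum_{a:\,\delta_a>\epsilon p_a}\delta_a,$$

so that $D_t=V_t/\epsilon+B_t$. Given $u_t$, we have $\mathbb E(r_t')^2=V_t$ and $\mathbb E|r_t''|\le B_t$. We also have $|\mathbb Er_t'|\le B_t$, because $\sum_a(q_a-p_a)=0$.

Let $z:=\mathbb E[S\wedge1]$ and $I_t:=\mathbf 1\{D_1+\dots+D_t\le1\}$. The variable $I_t$ is determined by $u_t$, and $\mathbb E\sum_tI_tD_t\le z$. On $\{S\le1\}$ we may insert $I_t$ in every sum of (3). The complementary event has probability at most $z$.

Centering $r_t'$ and using the orthogonality of martingale increments, we obtain

$$\mathrm{TV}(P,Q)\le z+\mathbb E\sum_tI_t(2B_t+V_t)+\Big(\mathbb E\sum_tI_tV_t\Big)^{1/2}\le3z+\sqrt{\epsilon z}.$$

The right side is smaller than $\epsilon$ if $z<\epsilon/6$. ∎

In the next two parts we analyse the algorithm without its budget.

**Part 2: equal models.** Almost surely $p_u=q_u$ for every context in the pool. Each counter has drift at most $-1/2$, so it makes at most two calls in expectation.

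The contexts have the same law at all levels. By Wald's identity and Theorem 4.1(ii), averaged over the pool, the expected number of queries is at most

$$n\lceil200/\epsilon\rceil+12\,\mathbb E_u\sum_j2^jN(\beta_j)\le C(H_1+H_2).$$

For **(I)** the bound is $CH_1$. A budget three times as large is exceeded with probability at most $1/3$.

**Part 3: distant models.** By Lemma B.1 and Chernoff's bound, the average of $S\wedge1$ over the sampled sequences is at least $\epsilon/12$, except with probability $e^{-4}$. Fix such a pool.

For a uniform context $u$ in the pool, $D_u:=D(p_u,q_u)$ has mean at least $2\beta_0$. Since $D_u\le\beta_0+\sum_j\beta_j\mathbf 1\{D_u\ge\beta_j\}$, we get

$$\sum_j2^j\,\mathbb P(D_u\ge\beta_j)\ge1.$$

When $D_u\ge\beta_j$, the counter increases with probability at least $3/4$ at each step. It then stays positive forever with probability at least $2/3$. The trials are independent given the pool, so all counters reach zero with probability at most $\exp(-6\cdot\frac23)=e^{-4}$.

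A counter that never reaches zero almost surely exhausts any budget. The output is therefore `differ` with probability at least $1-2e^{-4}$. ∎

## C Proof of Theorem 5.2

Let $n':=\lceil\tau\rceil$. We build two autoregressive models of length $n'$ over $[k]\cup\{\bot\}$ by running Glauber dynamics.

The prompt consists of a state $Y_0\sim Q$ and independent uniform indices $i_1,\dots,i_{n'}$. The $t$-th token is the answer to a coordinate query at index $i_t$ of the current state, and it overwrites that coordinate. After a $\bot$, all further tokens and the final state are $\bot$. The first model queries $P$ and the second queries $Q$.

The two models are equal if $P=Q$. Let $\Delta$ be their total variation distance. We show that $\mathrm{TV}(P,Q)\le5\Delta$. Theorem 5.1 with parameters $(n',k+1,\epsilon/5)$ then gives the result.

Let $\mu$ and $\nu$ be the laws of the pair formed by the initial and final states under the two models. Let $\Omega$ be the support of $P$, let $f:=Q/P$ on $\Omega$, and let $\eta:=1-Q(\Omega)$.

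Under $\mu$, the final state lies in $\Omega\cup\{\bot\}$. Under $\nu$, it has law $Q$. Hence $\eta\le\Delta$.

By reversibility, $\nu$ is symmetric. So $\mu$ is within distance $2\Delta$ of its transpose. Let $K$ be the Glauber kernel of $P$ on $\Omega$. Since $\mu(y,y')=f(y)P(y)K^{n'}(y,y')$ on $\Omega^2$, this gives

$$2\Delta\ge\frac12\sum_{y,y'\in\Omega}P(y)K^{n'}(y,y')\,|f(y)-f(y')|.\tag{4}$$

The operator $K$ is an average of orthogonal projections. On centered functions, its eigenvalues lie in $[0,1-1/\tau]$. For every indicator function $g$, we thus have

$$\frac12\sum_{y,y'}P(y)K^{n'}(y,y')|g(y)-g(y')|=\langle g,(I-K^{n'})g\rangle_P\ge\frac12\mathrm{Var}_P(g)=\frac14\mathbb E|g(Y)-g(Y')|,$$

where $Y,Y'\sim P$ are independent. Apply this to $g=\mathbf 1\{f>t\}$ and integrate over $t\ge0$. With (4) and Jensen's inequality,

$$2\Delta\ge\tfrac14\mathbb E_P|f-\mathbb E_Pf|=\tfrac12\mathbb E_P(1-\eta-f)_+.$$

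Therefore $\mathrm{TV}(P,Q)=\mathbb E_P(1-f)_+\le\eta+4\Delta\le5\Delta$. ∎

## D Proofs of the lower bounds

### D.1 Adding the costs of several scales

Let $J\ge1$ and $d:=2^{J-1}\le n$. The *scales* are the $J$ numbers $s\in\{1,2,4,\dots,d\}$. Split the positions into $d$ blocks of size $\lfloor n/d\rfloor$. Any remaining position emits a fixed token under both models.

Each block has a random pair $(p,q)$, used as the next-token distributions at all its positions. It also has a *stream* of tokens arriving over time, from which queries are answered. Each query advances the time of one stream by at most $1$ in conditional expectation.

We specify a law $\mathbb P_0$ of a block, under which $p=q$, and a law $\mathbb P_s$ for each scale. Let $L^s_t$ be the likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ for the history of the stream up to time $t$. This history may include side information that depends on $s$ and is hidden from the tester. In both constructions below, $L^s$ is a $\mathbb P_0$-martingale with mean one.

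**Lemma D.1.** *Let $m_s=sm_1$, and suppose that the following hold at each scale.*

- *(a) Under $\mathbb P_s$, the pair $(p,q)$ belongs with probability at least $1/2$ to a set of "$s$-good" pairs. If at least $s/4$ blocks are $s$-good, then $\mathrm{TV}(P,Q)\ge\epsilon$.*
- *(b) For every stopping time $\sigma\le m_s$,*

$$\mathbb E_0[-\log L^s_\sigma]\le C\,\mathbb E_0\Big[\frac{\sigma^2}{m_s^2}+\frac{\sigma}{Jm_s}\Big]+\frac1{100d}.$$

*Then every $\epsilon$-accurate tester has $N\ge cJdm_1$.*

*Proof.* At the cost of a constant factor, assume that the error probability is at most $1/20$. Under $\mathcal H_0$, the blocks are independent with law $\mathbb P_0$. Under $\mathcal H_s$, they are independent with law $(1-\pi)\mathbb P_0+\pi\mathbb P_s$, where $\pi:=s/(2d)\le1/2$.

Under $\mathcal H_s$, the number of good blocks dominates $\mathrm{Bin}(d,s/(4d))$. It is at least $s/4$ with probability at least $1/5$. Indeed, for $s\ge4$ the integer mean is a median, and for $s\le2$ the probability is at least $1-e^{-1/4}$.

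The probabilities of `differ` under the two hypotheses thus differ by at least $0.14$. By Pinsker's inequality, the divergence $\mathrm{KL}_s$ of $\mathcal H_0$ with respect to $\mathcal H_s$ on the histories read is at least $0.03$.

Let $T_i$ be the final time of stream $i$. The likelihood of the histories factorizes over blocks, so

$$\mathrm{KL}_s=\sum_{i=1}^d\mathbb E_{\mathcal H_0}\big[-\log(1-\pi+\pi L^{s,i}_{T_i})\big].$$

Condition on the other blocks and on the tester's coins. Then $T=T_i$ is a stopping time of stream $i$. Let $\sigma:=T\wedge m_s$, and drop the superscripts.

If $T\le m_s$, concavity bounds the integrand by $-\pi\log L_\sigma$. Otherwise it is at most $-\log(1-\pi)\le2\pi$. Now use $\log L\le1+(L-1-\log L)$, where the bracket is nonnegative. In both cases, the integrand is at most

$$-\pi\log L_\sigma+\pi(L_\sigma-1-\log L_\sigma)+3\pi\mathbf 1\{T>m_s\}.$$

Its expectation is $2\pi\,\mathbb E_0[-\log L_\sigma]+3\pi\,\mathbb P_0(T>m_s)$. By (b),

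$$0.02\le C\pi\sum_i\mathbb E_{\mathcal H_0}\Big[\Big(1\wedge\frac{T_i^2}{m_s^2}\Big)+\frac{T_i}{Jm_s}\Big].$$

Multiply by $m_s/\pi=2dm_1$ and sum over the scales. The law of $T_i$ under $\mathcal H_0$ does not depend on $s$, and $\sum_s(m_s\wedge T^2/m_s)\le4T$. Hence $Jdm_1\le C\sum_i\mathbb E_{\mathcal H_0}T_i\le CN$. ∎

### D.2 Proof of Theorem 6.1

Take $d=2^{\lfloor\log_2n\rfloor}$ and $\kappa=\lfloor k/2\rfloor$. We use the tokens $(a,\xi)\in[\kappa]\times\{\pm1\}$, and $p$ is uniform on them. Under $\mathbb P_s$, let

$$q(a,\xi)=\frac{1+r\zeta_a\xi}{2\kappa},\qquad r:=\frac{12\epsilon}{\sqrt s},$$

where the $\zeta_a$ are independent uniform signs and $\epsilon\le1/24$. The stream emits one token from $q$ at each integer time. Set $m_1:=\lceil\sqrt k/\epsilon^2\rceil$.

**Condition (a).** We call every such pair good. At a good position, the event $\{\xi=\zeta_a\}$ has probability $1/2$ under $p$ and $(1+r)/2$ under $q$. Among the good positions, select an odd number $s'\in[s/8,s]$. Lemma E.2 gives $\mathrm{TV}(P,Q)\ge r\sqrt{s'}/4\ge\epsilon$.

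**Condition (b).** Let $S_a(t)$ be the sum of the signs seen with index $a$ up to time $t$, and let $U_t:=\sum_aS_a(t)^2$. Under $\mathbb P_s$, the next token has conditional law $(1+\xi b_a)/(2\kappa)$, where

$$b_a=r\tanh\big(S_a(t)\operatorname{artanh}r\big),\qquad|b_a|\le\tfrac12\wedge2r^2|S_a(t)|.$$

The divergence of one step is $-\frac1{2\kappa}\sum_a\log(1-b_a^2)\le4r^4U_t/\kappa$. By the chain rule,

$$\mathbb E_0[-\log L^s_\sigma]\le\frac{4r^4}{\kappa}A,\qquad A:=\mathbb E_0\sum_{t<\sigma}U_t.$$

Under $\mathbb P_0$, the process $U_t-t$ is a martingale whose increments have conditional variance at most $4U_t$. Thus $\mathbb E_0(U_\sigma-\sigma)^2\le4A$. Since $U$ is a submartingale,

$$A\le\mathbb E_0[\sigma U_\sigma]\le\mathbb E_0\sigma^2+2\sqrt{A\,\mathbb E_0\sigma^2}.$$

This gives $A\le6\,\mathbb E_0\sigma^2$. As $r^4/\kappa\le C/m_s^2$, condition (b) holds. Lemma D.1 yields $N\ge cJdm_1\ge cH_1$. ∎

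### D.3 Proof of Theorem 6.2

**Part 1: reductions.** Theorem 6.1 gives $N\ge cH_1$. With $y:=\epsilon k^{1/4}$, we have

$$H_2\le\frac{n\sqrt k}{\epsilon^2}\,y\log^{3/4}(2+n/y).$$

Thus $H_2\le CH_1$ if $y\le1$ or $\log n\ge y^4$. We may therefore assume $y\ge1$, so that $\rho\le n$ and $k$ is large. In this case, $\log n\le k^{1/4}$ implies $\Lambda\le Ck^{3/16}$. The last sentence of the theorem thus follows from its displayed bound.

If $h^2(p,q)\ge2\epsilon/n$, then

$$\mathrm{TV}(p^{\otimes n},q^{\otimes n})\ge h^2(p^{\otimes n},q^{\otimes n})\ge1-e^{-2\epsilon}\ge\epsilon.$$

Each query to these models is a sample from $p$ or $q$. Lemma E.1(b) therefore gives $N\ge c(nk^{3/4}/\epsilon)(\rho^{1/3}\wedge1)$. This proves the theorem unless

$$J:=\big\lfloor\log_2\rho\wedge(k^{1/4}/300)\big\rfloor$$

exceeds a numerical constant of our choice. We assume from now on that it does. Note that $d=2^{J-1}\le\rho\le n$.

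**Part 2: the construction.** We use $k$ ordinary tokens and one dummy token. Replacing $k$ by $k-1$ affects only constants. Set

$$b:=\frac1{24J},\qquad v:=k^{-1/16},\qquad\ell:=(kJ)^{-1/4},\qquad m_s:=\frac{s\,k\ell n}{256\,\epsilon d}.$$

Our choice of $J$ ensures that

$$v^5\le\ell\le v\le\tfrac1{10},\qquad\frac{5\ell}{2v}\le b,\qquad m_1\ge\frac{kJ^{-1/4}}{256}.$$

Each token has a $p$-rate and a $q$-rate, and it arrives in the stream according to two independent Poisson processes with these rates. The distributions $p,q$ are the normalized rates. A query is answered by the next arrival of the requested type. The dummy token has both rates equal to $1$, so the expected wait is at most $1$.

Each ordinary token independently receives a class, which fixes its *weight*, the sum of its two rates.

Under $\mathbb P_0$, the two rates are equal. Each scale $s$ has six classes, each of probability $b$, with weights $1/m_s$ and $iv/m_s$ for $i=1,\dots,5$. The remaining probability $3/4$ goes to a class of weight zero.

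Let $\omega_0,\dots,\omega_5$ be the Lagrange coefficients such that $f(\ell)=\sum_{i=0}^5\omega_if(iv)$ for all polynomials $f$ of degree at most five. They sum to one, and $\omega_0\in[0,1]$. For $i\ge1$,

$$|\omega_i|\le\frac1i\binom5i\frac\ell v\le\frac{5\ell}v.$$

To obtain $\mathbb P_s$, make two changes.

- For $i=0,\dots,5$, subtract $\omega_i/2$ from the probability of the class of weight $iv/m_s$ just defined for scale $s$, taking the zero class when $i=0$.
- Add a *rare* class of probability $1/2$ and weight $\ell/m_s$. A rare token puts all its weight on $p$ or all on $q$, according to a fair coin.

All probabilities remain nonnegative, and each of the $6J$ original classes of positive weight has probability at most $2b$. The first five moments of the weight are unchanged.

**Part 3: condition (a).** Under $\mathbb P_s$, the expected total weight of the ordinary tokens is at most

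$$\frac{k(24b+\ell)}{m_1}\le256\,(J^{-3/4}+k^{-1/4})\le\frac14.$$

So the total $q$-rate is at most $2$ with probability at least $3/4$.

Let $A$ be the set of rare tokens that put their weight on $q$. Then $|A|\sim\mathrm{Bin}(k,1/4)$, so $|A|\ge k/8$ with probability at least $3/4$. When both events hold,

$$p(A)=0,\qquad q(A)\ge\frac{k\ell}{16m_s}=\frac{16\epsilon d}{sn}.$$

We call a pair $s$-good if it admits such a set. If at least $s/4$ blocks are good, they contain at least $sn/(8d)$ positions. Then $\mathrm{TV}(P,Q)\ge1-e^{-2\epsilon}\ge\epsilon$.

**Part 4: likelihood ratio of one token.** Fix $s$. As side information, reveal the class of every token that belongs to another scale. This information has the same law under $\mathbb P_0$ and $\mathbb P_s$. Then $L^s_t=\prod_aL_{a,t}$, with one factor for each unrevealed ordinary token. By independence, each factor is a $\mathbb P_0$-martingale with mean one.

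Suppose that such a token has $X$ arrivals of type $p$ and $Y$ arrivals of type $q$ by time $t=zm_s$, where $z\le1$. Let $w:=X+Y$ and $f_w(x):=x^we^{-zx}$. Up to a factor common to both laws, its likelihood under $\mathbb P_0$ is

$$g_w=\tfrac34f_w(0)+bf_w(1)+b\sum_{i=1}^5f_w(iv).$$

We have $g_0\ge3/4$, and $g_w\ge b/e$ for all $w$. Moreover,

$$L_{a,t}-1=\frac{e_w+(\chi-1)f_w(\ell)}{2g_w},$$

where

$$e_w:=f_w(\ell)-\sum_{i=0}^5\omega_if_w(iv),\qquad\chi:=2^{w-1}\big(\mathbf 1\{X=0\}+\mathbf 1\{Y=0\}\big).$$

The remainder formula for interpolation gives

$$|e_w|\le\ell v^5\sup_{[0,1/2]}|f_w^{(6)}|\le\ell^2\sup_{[0,1/2]}|f_w^{(6)}|.$$

For $w\le1$, direct differentiation bounds the supremum by $7z$. For every $w$, Cauchy's estimate bounds it by $C$, because $|f_w|\le e$ on the complex unit disc.

For $w\le1$ we have $\chi=1$. For $w\ge2$ we have $|\chi-1|f_w(\ell)\le(2\ell)^w\le4\ell^2$. Since $\ell^4=1/(kJ)$, we obtain

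$$(L_{a,t}-1)^2\le C\begin{cases}z^2/k&\text{if }w=0,\\z^2J/k&\text{if }w=1,\\J/k&\text{if }w\ge2.\end{cases}\tag{5}$$

In particular $L_{a,t}\ge1/2$.

**Part 5: condition (b).** Let $\sigma\le m_s$ be a stopping time. Let $G$ be the number of tokens in the six classes of scale $s$. Let $R$ be the number of those tokens that arrive at least twice by time $\sigma$. Under $\mathbb P_0$, no other unrevealed ordinary token ever arrives.

For $L\ge1/2$, we have $L-1-\log L\le(L-1)^2$. Optional stopping and (5) therefore give

$$\mathbb E_0[-\log L^s_\sigma]\le\sum_a\mathbb E_0(L_{a,\sigma}-1)^2\le C\,\mathbb E_0\Big[\Big(1+\frac{JG}k\Big)\frac{\sigma^2}{m_s^2}+\frac JkR\Big].\tag{6}$$

The variable $G$ is binomial with mean $k/(4J)$. The event $\{G>k/(2J)\}$ thus contributes at most $CJe^{-k/(12J)}$ to (6). This is at most $1/(100d)$, since $k\ge J^4$ and $J$ is large.

Now condition on an assignment of classes with $G\le k/(2J)$. The arrivals of these $G$ tokens form a Poisson process $\Pi_t$ of rate $\lambda\le G/m_s$. Those already seen arrive again at total rate at most $\Pi_t/m_s$. Since $\mathbb E(\Pi_\sigma-\lambda\sigma)^2=\lambda\,\mathbb E\sigma$, we have

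$$m_s\,\mathbb ER\le\mathbb E[\sigma\Pi_\sigma]\le\lambda\,\mathbb E\sigma^2+\sqrt{\lambda\,\mathbb E\sigma^2\,\mathbb E\sigma}\le2\lambda\,\mathbb E\sigma^2+\mathbb E\sigma.$$

As $J/k\le1/J$, it follows that

$$\frac Jk\,\mathbb ER\le\frac{\mathbb E\sigma^2}{m_s^2}+\frac{\mathbb E\sigma}{Jm_s}.$$

Substituting in (6) proves (b).

**Conclusion:** Lemma D.1 gives $N\ge cJdm_1\ge c\,nk^{3/4}J^{3/4}/\epsilon$. Since $J^{3/4}\ge c(\Lambda\wedge k^{3/16})$, the theorem follows. ∎

## E Technical results

The first lemma collects two published results.

**Lemma E.1.**

- *(a) (Daskalakis, Kamath and Wright [8].) Let $p$ be a known distribution on $[k]$ and let $\eta\in(0,1]$. There is a test that uses $C\sqrt k/\eta$ samples from $q$ and distinguishes $q=p$ from $h^2(p,q)\ge\eta$ with probability at least $3/4$.*
- *(b) (Diakonikolas and Kane [9].) Let $k\ge C$ and $\eta\le c$. If $p$ and $q$ are both unknown, distinguishing $p=q$ from $h^2(p,q)\ge\eta$ with probability at least $2/3$ requires $c\min\{k^{2/3}\eta^{-4/3},k^{3/4}\eta^{-1}\}$ samples.*

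**Lemma E.2.** *If $s$ is odd, $r\ge0$ and $r^2s\le1/4$, then*

$$\mathrm{TV}\big(\mathrm{Bin}(s,\tfrac12),\mathrm{Bin}(s,\tfrac{1+r}2)\big)\ge\frac{r\sqrt s}4.$$

*Proof.* Write $s=2l+1$. For $x\in[0,r]$,

$$\frac{\mathrm d}{\mathrm dx}\,\mathbb P\big(\mathrm{Bin}(s,\tfrac{1+x}2)>l\big)=\frac s2\binom{2l}l4^{-l}(1-x^2)^l\ge\frac s2\cdot\frac1{\sqrt{2s}}\cdot\frac78\ge\frac{\sqrt s}4.$$

Integrating over $[0,r]$ gives the result. ∎
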